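# Degenerate Nonlinear Programs with Quadratic Growth Are Convex in Lipschitz Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a local minimum of a nonlinear program with $C^2$ data at which the Mangasarian-Fromovitz constraint qualification holds. We show that the quadratic growth condition is satisfied if and only if a local bi-Lipschitz change of variables turns the problem into a convex program with a strongly convex quadratic objective and finitely many $C^{1,1}$ constraints. This covers problems whose Lagrangian has negative curvature on the critical cone for every multiplier. For Anitescu's example of this kind, the change of variables cannot be differentiable at the solution. Under quadratic growth, we also determine exactly when the convex program can be taken to be the first-order quadratic subproblem at the solution. It can whenever the multiplier is unique. In general, not even the full Taylor series of the data determines the problem up to such changes of variables.

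## 1. Introduction

Anitescu [2] studied local minima $x^*$ of nonlinear programs (NLPs) under three assumptions:

1. The data are twice continuously differentiable.
2. The Mangasarian-Fromovitz constraint qualification (MFCQ) holds at $x^*$.
3. The objective grows quadratically on the feasible set near $x^*$ (QG).

He proved that $x^*$ is an isolated stationary point and that a first-order sequential quadratic programming (SQP) method converges to it linearly. This is how a strongly convex problem behaves. Yet he also gave an example that satisfies the assumptions and whose augmented Lagrangian is not locally convex for any multiplier or penalty parameter.

We ask whether such a problem is nevertheless a convex program written in the wrong coordinates. The answer depends on the coordinates allowed. Differentiable changes of variables cannot convexify the example. Arbitrary homeomorphisms do not preserve growth conditions or error bounds. Bi-Lipschitz maps preserve both, and they turn out to be exactly what is needed.

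We prove that, under assumptions 1 and 2, QG holds if and only if the NLP is locally bi-Lipschitz equivalent to a convex program with strongly convex objective (Theorem 2). The equivalence maps one feasible set onto the other and preserves objective values exactly. The same convexification holds for any finite maximum of $C^2$ functions with quadratic growth (Theorem 1), and hence for the $L_\infty$ exact penalty function. Properties of strongly convex programs that survive bi-Lipschitz maps therefore hold under assumptions 1–3. The isolation theorem of [2] is one of them. A logarithmic Sobolev inequality that is uniform in the temperature is another.

The obvious candidate for the convex program is the quadratic program (QP) that the SQP method solves at $x^*$. It is not always correct. Under assumptions 1–3, it is correct if and only if a certain set of feasible points has the same dimension as the critical cone (Theorem 3).

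### 1.1. Previous Work, Framework, and Notations

The problem is

$$\min f(x)\quad\text{subject to}\quad g(x)\le 0, \tag{1}$$

with $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ of class $C^2$. Its feasible set is $S$. We drop inactive constraints and normalize so that $x^*=0$, $f(0)=0$ and $g(0)=0$. Equality constraints with independent gradients can be eliminated beforehand by the implicit function theorem.

MFCQ asks for a vector $p$ with $\nabla g_i(0)\cdot p<0$ for all $i$. QG asks for $\sigma>0$ with

$$f(x)\ge\sigma|x|^2\quad\text{for } x\in S \text{ near } 0. \tag{2}$$

The multiplier set and the critical cone are

$$\mathcal M=\Big\{\lambda\ge0:\nabla f(0)+\sum_i\lambda_i\nabla g_i(0)=0\Big\},$$

$$\mathcal C=\{v:\nabla f(0)\cdot v=0,\ \nabla g_i(0)\cdot v\le0\ \text{for all } i\}.$$

At a local minimum satisfying MFCQ, $\mathcal M$ is a nonempty polytope. The first-order QP at the solution is

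$$\min\ \nabla f(0)\cdot d+\tfrac12|d|^2\quad\text{subject to}\quad \nabla g_i(0)\cdot d\le0,\quad i=1,\dots,m. \tag{3}$$

A *change of variables* is a homeomorphism $\Phi$ between neighborhoods of the origin such that $\Phi(0)=0$ and both $\Phi$ and $\Phi^{-1}$ are Lipschitz. We write $F\cong\tilde F$ if $F\circ\Phi=\tilde F$ for some such $\Phi$. Two programs $(f,S)$ and $(\tilde f,\tilde S)$ are *equivalent* if some $\Phi$ maps $\tilde S$ onto $S$ near the origin and $f\circ\Phi=\tilde f$ on $\tilde S$.

The closest earlier results are Morse lemmas. For NLPs, the normal form of Jongen, Jonker and Twilt [13] requires independent active gradients, strict complementarity and a nonsingular reduced Hessian. For maxima and other continuous selections, topological normal forms at nondegenerate critical points are given in [1, 14].

Hidden convexity has been established in other senses. Rockafellar [16] obtains local convexity of augmented Lagrangians from strong variational sufficiency, which fails in the example of [2]. Boumal, Criscitiello and Rebjock [5] show that smooth, globally Polyak-Łojasiewicz functions on contractible manifolds are geodesically convex in some metric. Convexity after a change of variables is taken as a hypothesis in [9].

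Under QG, extensions of the isolation theorem give strong metric subregularity of the subdifferential [6, 8]. These are estimates relative to the single point $x^*$, and they do not provide a convex model.

Our proofs borrow three ideas. Deforming a function along a flow is the classical method of Moser and Palais [15]. The maximum of the Lagrangians over $\mathcal M$ comes from the second-order conditions of [4, 12]. Adding a redundant paraboloid is suggested in the appendix of the preprint of [2].

All statements refer to a sufficiently small neighborhood of the origin. We write $r=|x|$, and $c,C$ denote positive constants that may change from line to line. Relations involving gradients of Lipschitz functions are meant almost everywhere. At almost every point, the gradient of a finite maximum equals the gradient of an active piece.

## 2. Convexification of NLPs Satisfying MFCQ

We first treat a finite maximum $F$. We split it as $F=L+G$, where $L$ is a maximum of Lagrangians and $G\ge0$ grows sharply away from its zero set. A radial rescaling makes $L$ strongly convex but introduces concave kinks in $G$. A second change of variables multiplies $G$ by a small factor without affecting $L$. The convex kinks of $L$ then dominate.

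**Lemma 1.** *Let the functions $F_0,F_1$, $N\ge0$ and the vector field $X$ be Lipschitz, with $N(0)=0$ and*

$$|X|\le CN,\qquad |F_1-F_0|\le CN,\qquad \nabla F_j\cdot X\ge cN\quad(j=0,1).$$

*Then $F_1\circ\Phi=F_0$ for a change of variables $\Phi$ that moves points along the trajectories of $X$.*

*Proof.* Let $\theta_t$ be the flow of $X$. It fixes the origin and is uniformly Lipschitz for $|t|\le1$. Since $|\frac{d}{dt}N(\theta_tx)|\le CN(\theta_tx)$, the values $N(\theta_tx)$ and $N(x)$ are comparable for $|t|\le 1$.

As $X$ and $N$ are continuous, the inequality $\nabla F_j\cdot X\ge cN$ extends to every element of the Clarke generalized gradient. By the chain rule [7], the function $t\mapsto F_j(\theta_tx)$ increases on $[-1,1]$ with slope at least $c'N(x)$, for some $c'>0$.

The same $c'$ works for every convex combination of $F_0$ and $F_1$. Passing from $F_0$ to $F_1$ in finitely many steps, we may therefore assume that $|F_1-F_0|\le c'N$.

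If $N(x)>0$, there is then a unique $\tau(x)\in[-1,1]$ with $F_1(\theta_{\tau(x)}x)=F_0(x)$. If $N(x)=0$, put $\tau(x)=0$, and the same equation holds. Define $\Phi(x)=\theta_{\tau(x)}x$. For two points $x,x'$ with times $\tau,\tau'$,

$$\begin{aligned}c'N(x)|\tau-\tau'|&\le|F_1(\theta_\tau x)-F_1(\theta_{\tau'}x)|\\&\le|F_0(x)-F_0(x')|+|F_1(\theta_{\tau'}x')-F_1(\theta_{\tau'}x)|\le C|x-x'|.\end{aligned}$$

Hence

$$|\Phi(x)-\Phi(x')|\le CN(x)|\tau-\tau'|+|\theta_{\tau'}x-\theta_{\tau'}x'|\le C|x-x'|.$$

Exchanging $F_0$ and $F_1$ gives another Lipschitz map. By uniqueness, its time at $\Phi(x)$ is $-\tau(x)$, so it is the inverse of $\Phi$. ∎

We call a Lipschitz function $L$ *nearly quadratic* if $L(0)=0$ and

$$L\ge cr^2,\qquad|\nabla L|\le Cr,\qquad x\cdot\nabla L=2L+o(r^2).$$

For such an $L$ and $0<\gamma\le\frac12$, put

$$\beta(x)=\big(L(x)/r^2\big)^\gamma,\qquad R(x)=\beta(x)x,\qquad R(0)=0. \tag{4}$$

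**Lemma 2.** *(a) $R$ is a change of variables.*

*(b) Let $G\ge0$ and the vector field $X_0$ be Lipschitz, with $G(0)=0$ and*

$$|X_0|\le CG,\qquad\nabla G\cdot X_0\ge cG,\qquad x\cdot\nabla G\ge G-Cr^2. \tag{5}$$

*Then $L+G\cong L+\varepsilon\beta G$ for every $\varepsilon>0$.*

*Proof.* The function $\beta$ lies between two positive constants, and

$$|\nabla\log\beta|\le C/r,\qquad x\cdot\nabla\log\beta=o(1).$$

(a) The function $\beta r$ is Lipschitz and $x\cdot\nabla(\beta r)=(1+o(1))\beta r$. Apply Lemma 1 with $X=x$, $N=r$, $F_0=\beta r$ and $F_1=r$. The resulting map preserves rays and has norm $\beta r$, so it is $R$.

(b) Since $G\le Cr$, both $\beta G$ and the field $X=X_0+MGx/r$ are Lipschitz, for any constant $M>0$. We have

$$\begin{aligned}\nabla G\cdot X&\ge(c-CMr)G+MG^2/r,\\ |G\,\nabla\log\beta\cdot X|&\le(C_1+M\,o(1))\,G^2/r,\\ |\nabla L\cdot X|&\le C(1+M)\,rG,\end{aligned}$$

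with $C_1$ independent of $M$. Fix $M=C_1+1$. Near the origin we obtain

$$\nabla(L+G)\cdot X\ge\tfrac c2G,\qquad\nabla(L+\varepsilon\beta G)\cdot X\ge\tfrac c2\varepsilon\beta G.$$

The two functions differ by at most $CG$. Lemma 1 applies with $N=G$. ∎

Now let

$$F=\max_{1\le i\le m}f_i,\qquad f_i\in C^2,\qquad f_i(0)=0,\qquad F\ge\sigma r^2. \tag{6}$$

Add the redundant piece $f_0=\sigma r^2$ and write $a_i=\nabla f_i(0)$. Let $\Lambda$ be the polytope of $\lambda=(\lambda_0,\dots,\lambda_m)\ge0$ with $\sum\lambda_i=1$ and $\sum\lambda_ia_i=0$. Denote by $L_k$ the functions $\sum\lambda_if_i$ at its vertices, and put

$$L=\max_kL_k=\max_{\lambda\in\Lambda}\sum_i\lambda_if_i,\qquad G=F-L. \tag{7}$$

**Lemma 3.** *$L$ is nearly quadratic, $\sigma r^2\le L\le F$, and $G$ satisfies (5) for some Lipschitz field $X_0$.*

*Proof.* Each $L_k$ is $C^2$ and vanishes at $0$ together with its gradient. One of them is $f_0$, and all are at most $F$. This proves the claims about $L$.

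For a nonempty $J\subset\{0,\dots,m\}$, define the Lipschitz function

$$\ell_J=\Big(\min_{i\in J}f_i-\max\{L,\ f_i\ (i\notin J)\}\Big)^+.$$

The number $\ell_J(x)$ is the length of the set of $t\in(L(x),F(x)]$ for which $\{i:f_i(x)\ge t\}=J$. Therefore $\sum_J\ell_J=G$.

If $0\in\operatorname{conv}\{a_i:i\in J\}$, then $L\ge\min_{i\in J}f_i$ by (7), so $\ell_J\equiv0$. For every other $J$, choose $p_J$ with $a_i\cdot p_J\ge1$ for all $i\in J$. Put $X_0=\sum\ell_Jp_J$. This field is Lipschitz and $|X_0|\le CG$.

An index $i$ that is active at $x$ belongs to every $J$ with $\ell_J(x)>0$. Thus $a_i\cdot X_0(x)\ge G(x)$. Since $\nabla G=a_i+O(r)$ for an active $i$, we get $\nabla G\cdot X_0\ge G/2$. We also get

$$x\cdot\nabla G=f_i+O(r^2)=G+O(r^2).$$ ∎

**Theorem 1.** *Let $F$ satisfy (6). Then $F\cong\max_jh_j$ for finitely many functions $h_j$ with $h_j(0)=0$ that are $C^{1,1}$ near the origin, are $C^2$ away from it, and satisfy $I\preceq\nabla^2h_j\preceq3I$.*

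*Proof.* Take $0<\delta\le\frac12$, to be fixed below, and set

$$\gamma=(1-\delta)/2,\qquad\varepsilon=\delta^2.$$

By Lemmas 2 and 3,

$$F\cong\tilde F:=(L+\varepsilon\beta G)\circ R^{-1}.$$

We show that $\tilde F$ has the required form. All constants below are independent of $\delta$.

Choose a smooth nondecreasing function $\chi:\mathbb R\to\mathbb R$ with $\chi(s)=\log s$ for $s\ge\sigma$. For $x\ne0$ let $\nu_k(x)=\chi(L_k(x)/r^2)$. Then $\max_k\nu_k=\log(L/r^2)$, and

$$|\nu_k|\le C_0,\qquad|\nabla\nu_k|\le C/r,\qquad\|\nabla^2\nu_k\|\le C/r^2,\qquad x\cdot\nabla\nu_k=o(1).$$

For small $y\ne0$, consider on $|t|\le C_0+1$ the function

$$t\mapsto t-\nu_k(e^{-\gamma t}y). \tag{8}$$

It changes sign, and its derivative is $1+o(1)\ge\frac12$. So it has a unique zero $\mu_k(y)$. By implicit differentiation, $\mu_k$ is $C^2$ and

$$|\mu_k|\le C_0,\qquad|\nabla\mu_k|\le C/|y|,\qquad\|\nabla^2\mu_k\|\le C/|y|^2. \tag{9}$$

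Let $y=R(x)$ and $t=\log(L(x)/r^2)$. Then $\beta(x)=e^{\gamma t}$ and $x=e^{-\gamma t}y$. At this $t$, the function (8) is nonnegative for every $k$ and zero for some $k$. Hence $t=\max_k\mu_k(y)$. Moreover $L(x)=e^{\delta t}|y|^2$.

Writing $b_i(x)=f_i(x)-a_i\cdot x$, we find

$$\tilde F(y)=\max_iH_i\big(y,\max_k\mu_k(y)\big),$$

where

$$\begin{aligned}H_i(y,t)&=e^{\delta t}|y|^2+\varepsilon\,a_i\cdot y+\varepsilon E_i(y,t),\\ E_i(y,t)&=e^{\gamma t}b_i(e^{-\gamma t}y)-e^{(1-\gamma)t}|y|^2.\end{aligned}$$

The linear term does not depend on $t$, which is the reason for the factor $\beta$ in front of $G$. Since $b_i$ is $C^2$ with vanishing value and gradient at $0$,

$$|\partial_y^j\partial_t^lE_i|\le C|y|^{2-j}\qquad(j+l\le2,\ |t|\le C_0). \tag{10}$$

In particular, $\partial_tH_i\ge(\delta e^{-C_0}-C\delta^2)|y|^2>0$ for small $\delta$. The maximum over $k$ can therefore be taken outside:

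$$\tilde F=\max_{i,k}h_{ik},\qquad h_{ik}(y)=H_i(y,\mu_k(y)),\qquad h_{ik}(0)=0.$$

Finally,

$$h_{ik}(y)=|y|^2+\varepsilon\,a_i\cdot y+\Big[(e^{\delta t}-1)|y|^2+\varepsilon E_i(y,t)\Big]_{t=\mu_k(y)}.$$

The function in brackets satisfies (10) with $C\delta$ in place of $C$. By (9), after the substitution its value, gradient and Hessian are bounded by $C\delta|y|^2$, $C\delta|y|$ and $C\delta$. Thus $h_{ik}$ is $C^{1,1}$ across the origin and $\|\nabla^2h_{ik}-2I\|\le C\delta$. It remains to fix $\delta$ small enough. ∎

**Theorem 2.** *Let $0$ be a local minimum of (1), with $C^2$ data and MFCQ. Then QG holds if and only if (1) is equivalent to a program with a strongly convex quadratic objective and finitely many convex $C^{1,1}$ constraints satisfying MFCQ.*

*If QG holds and $\nabla f(0)=0$, then (1) is equivalent to the QP (3).*

*Proof.* A strongly convex function grows quadratically from its minimum on a convex set, and equivalence preserves QG. This proves the "if" part. Now assume QG.

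*Case 1: $\nabla f(0)\ne0$.* Every multiplier is nonzero, so $\nabla f(0)\cdot p>0$. Let $y\in\mathbb R^{n-1}$ be the image of $x$ under a linear map with kernel $\mathbb Rp$, and let $z=f(x)$. These are $C^2$ coordinates, and in them $\partial g_i/\partial z<0$. By the implicit function theorem, (1) becomes

$$\min z\quad\text{subject to}\quad z\ge F(y)=\max_if_i(y), \tag{11}$$

where $F$ satisfies (6), with a new $\sigma$. Apply Theorem 1 to the variable $y$ and leave $z$ unchanged. The constraints become $z\ge h_j(y)$.

To make the objective strongly convex, substitute $z=z'+\eta(|y|^2+z'^2)$ with $\eta>0$. Let $\psi$ be the local inverse of $s\mapsto s+\eta s^2$, so that $\psi'(0)=1$ and $\psi''(0)=-2\eta$. The constraints are now

$$\psi\big(h_j(y)-\eta|y|^2\big)-z'\le0.$$

Their Hessians in $y$ are bounded below by $\big(1-2\eta-2\eta|\nabla h_j(0)|^2-o(1)\big)I$. They are therefore convex for small $\eta$. The $z'$ direction gives MFCQ.

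*Case 2: $\nabla f(0)=0$.* Here $\mathcal C$ is the feasible set of (3). Take linear coordinates $(y,z)$ with $p$ along the $z$ axis. Then $S=\{z\ge F(y)\}$ for a maximum $F$ of $C^2$ functions $f_i$, and $\mathcal C=\{z\ge h(y)\}$ with $h(y)=\max_i\nabla f_i(0)\cdot y$.

The shear $\Psi(y,z)=(y,z+F(y)-h(y))$ is a change of variables that maps $\mathcal C$ onto $S$. (If there are no constraints, let $\Psi$ be the identity.) Since $y\cdot\nabla F=F+O(|y|^2)$ and $y\cdot\nabla h=h$, we have

$$D\Psi(x)x=\Psi(x)+O(r^2).$$

It follows that $L=\max\{f\circ\Psi,cr^2\}$ is nearly quadratic. For small $c$, QG gives $L=f\circ\Psi$ on $\mathcal C$. With $\gamma=\frac12$, the map $R$ of (4) preserves $\mathcal C$ and satisfies $|R|^2=L$. So $d\mapsto\Psi(R^{-1}(d/\sqrt2))$ is an equivalence with (3). ∎

**Corollary 1.** *Under assumptions 1–3, for every sufficiently large $c_\phi$ the penalty function $\phi=f+c_\phi\max\{0,g_1,\dots,g_m\}$ becomes strongly convex after a change of variables.*

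*Proof.* By [2, Lemma 2], $\phi\ge\frac\sigma2r^2$ near the origin for large $c_\phi$. Thus $\phi$ satisfies (6). ∎

**Corollary 2.** *Under assumptions 1–3, there are a neighborhood $U$ of the origin and constants $c,C>0$ with the following properties.*

*(a) Any $x,x'\in S\cap U$ are joined by a path $x_t\in S\cap U$, $0\le t\le1$, of speed at most $C|x-x'|$, such that*

$$f(x_t)\le(1-t)f(x)+tf(x')-c\,t(1-t)|x-x'|^2.$$

*(b) For every $\tau>0$, the probability measure $\mathsf P_\tau$ on $S\cap U$ with density proportional to $e^{-f/\tau}$ satisfies*

$$\operatorname{Ent}_{\mathsf P_\tau}(\varphi^2)\le C\tau\int|\nabla\varphi|^2\,d\mathsf P_\tau$$

*for all Lipschitz $\varphi$. Here $\operatorname{Ent}(u)=\int u\log u-\int u\,\log\int u$.*

*Proof.* Let $U$ be the image of a small ball under the equivalence $\Phi$ of Theorem 2. For (a), take the image of a segment.

For (b), recall that a density proportional to $e^{-V}$ on a convex domain, with $\nabla^2V\succeq\alpha I$, satisfies the inequality with constant $2/\alpha$ [3]. This gives the claim for the convex program. The pullback of $\mathsf P_\tau$ differs from the measure of the convex program by a factor proportional to $|\det D\Phi|$. This factor is bounded above and below independently of $\tau$. Such a factor multiplies the constant by at most the ratio of its bounds [11]. The chain rule finishes the proof. ∎

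Taking $x'=0$ in (a) shows that $f$ decreases from every $x\in S\cap U$, $x\ne0$, along a feasible path at a rate of at least $c|x|$ per unit length. This recovers the isolation theorem of [2].

## 3. An Example Without a Differentiable Convexification

Let $Q_0=\operatorname{diag}(1,-2)$, and let $Q_k$ be its rotation by the angle $k\pi/4$. The example of [2] is (11) with

$$F(y)=\max_{0\le k\le3}y^TQ_ky,\qquad y\in\mathbb R^2.$$

It satisfies MFCQ and QG, so Theorem 2 applies. We show that no equivalence $\Phi$ with a convex program is differentiable at the origin.

Suppose that one is. Since $\Phi$ is bi-Lipschitz, $\Phi^{-1}$ is differentiable at $0$ with an invertible derivative $B$. Put

$$S_t=\{(y,z):F(y)\le z\le t\},\qquad K=\{y:F(y)\le1\}.$$

As $t\downarrow0$, the sets $t^{-1/2}S_t$ converge to $K\times\{0\}$ in the Hausdorff metric. Hence $t^{-1/2}\Phi^{-1}(S_t)$ converges to $B(K\times\{0\})$. The sets $\Phi^{-1}(S_t)$ are convex for small $t$, so $K$ is convex.

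But $F(y)=y_1^2-2y_2^2$ near $(1,0)$. For small $s\ne0$, the points $(\sqrt{1+2s^2},\pm s)$ belong to $K$ and their midpoint does not. This is a contradiction.

## 4. Equivalence with the First-Order QP

In this section assumptions 1–3 hold. Define the *valley* of (1) by

$$\mathcal Z=\{x\in S:\ \lambda^Tg(x)=0\ \text{for some }\lambda\in\mathcal M\}.$$

It consists of the feasible points at which the whole support of some multiplier is active. The QP (3) also satisfies assumptions 1–3, and its valley is $\mathcal C$.

### 4.1. Technical Results

**Lemma 4.** *An equivalence between two programs satisfying assumptions 1–3 maps one valley onto the other near the origin.*

*Proof.* Consider the slope

$$|\nabla f|_S(x)=\limsup_{S\ni x'\to x}\frac{(f(x)-f(x'))^+}{|x-x'|}.$$

Suppose $x\in\mathcal Z$, with multiplier $\lambda$. The Lagrangian $f+\lambda^Tg$ is at most $f$ on $S$, with equality at $x$, and its gradient is $O(r)$. So the slope is at most $Cr$.

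Suppose $x\in S\setminus\mathcal Z$, with active set $A$. Then $-\nabla f(0)$ is not in the cone generated by the $\nabla g_i(0)$, $i\in A$. Farkas' lemma and MFCQ give a vector $v_A$ with $\nabla f(0)\cdot v_A<0$ and $\nabla g_i(0)\cdot v_A<0$ for $i\in A$. There are finitely many sets $A$, so the slope is at least some $c>0$.

An equivalence changes slopes by a bounded factor. It therefore preserves this dichotomy near the origin. ∎

For the rest of this subsection let $\nabla f(0)\ne0$. We use the form (11), with $a_i$, $L_k$ and $L$ as in (7), and $\mathcal I=\{1,\dots,m\}$.

Call a nonempty $J\subset\mathcal I$ *balanced* if $\sum_{i\in J}\lambda_ia_i=0$ with all $\lambda_i>0$. The balanced sets are exactly the supports of the multipliers. For $A\subset\mathcal I$, let $A_+$ be the union of its balanced subsets, and put

$$W_A=\operatorname{span}\{a_i:i\in A_+\},\qquad T_A=W_A^\perp.$$

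The vectors $a_i$, $i\in A_+$, span $W_A$ positively. By Tucker's theorem of the alternative, there is $p_A\in T_A$ with $a_j\cdot p_A\ge1$ for $j\in A\setminus A_+$.

We abbreviate $W=W_{\mathcal I}$, $T=T_{\mathcal I}$ and $q=p_{\mathcal I}$. The critical cone is $\{v:a_i\cdot v\le0\text{ for all }i\}\times\{0\}$. It spans $T\times\{0\}$, and it is a subspace exactly when $\mathcal I_+=\mathcal I$.

Let $A(y)$ be the set of indices that attain $F(y)$. The valley is the graph of $F$ over

$$Z=\{y:A(y)_+\ne\emptyset\},$$

and $F=L$ on $Z$. Finally, put

$$K_A=\{v\in T_A:\ a_j\cdot v\le-\eta|v|\ \text{ for }j\in A\setminus A_+\}.$$

We fix $\eta>0$ so small that $-p_A$ is interior to $K_A$ in $T_A$ for every $A$. If $A=A_+$, then $K_A=T_A$.

**Lemma 5.** *Let $y\in Z$ be near $0$ and let $A\supset A(y)$. For every small $v\in K_A$, there is $w\in W_A$ with $|w|\le C(|y|+|v|)|v|$ such that $\max_{i\in A}f_i$ is attained at $y+v+w$ by all indices of a balanced subset of $A$.*

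*In particular, $y+v+w\in Z$ if $A=\mathcal I$. The same is true for any $A\supset A(y)$ if $v$ is sufficiently small, depending on $y$.*

*Proof.* Assume $v\neq0$. Put $\rho=|y|+|v|$ and $F_+=\max_{i\in A_+}f_i$.

Some convex combination of pieces in $A_+$ equals $F(y)$ at $y$ and has gradient $O(\rho)$. Also, $a_i\cdot v=0$ for $i\in A_+$. Hence, for $|w|\le|v|$,

$$F_+(y+v+w)\ge F(y)-C\rho|v|,\qquad F_+(y+v)\le F(y)+C\rho|v|. \tag{12}$$

By Gordan's theorem, there is $\kappa>0$ with the following property. If a nonempty $J\subset A_+$ has no balanced subset, then some unit vector $e\in W_A$ satisfies $a_i\cdot e\le-2\kappa$ for all $i\in J$.

Minimize $F_+(y+v+w)+\kappa|w|$ over $w\in W_A$ with $|w|\le|v|$. By (12), the minimizer satisfies $\kappa|w|\le2C\rho|v|$, so it is interior for small $\rho$. The indices attaining $F_+$ there contain a balanced set, since otherwise a step along $e$ would decrease the objective.

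For $j\in A\setminus A_+$,

$$f_j(y+v+w)\le F(y)-\eta|v|+C\rho|v|<F_+(y+v+w).$$

This proves the first claim. Indices outside $A$ are inactive at $y$ and remain so for small $v$, which gives the rest. ∎

**Lemma 6.** *Suppose that $W_{A(y)}=W$ for all $y\in Z$ near $0$. Then*

$$F\cong|\xi|^2+\operatorname{dist}(\xi,\mathcal H),$$

*where $\mathcal H$ is a subspace of dimension $\dim T$ if $\mathcal I_+=\mathcal I$, and a closed half of such a subspace otherwise.*

*Proof. Step 1: $Z$ is a graph.* Let $y,y'\in Z$ have norm at most $\rho$. For $i\in A(y)_+$,

$$f_i(y')-f_i(y)\le F(y')-F(y)=L(y')-L(y)\le C\rho|y'-y|.$$

So $a_i\cdot(y'-y)\le C\rho|y'-y|$. These $a_i$ span $W$ positively, and therefore the $W$ component of $y'-y$ has norm at most $C\rho|y'-y|$.

Thus, near the origin, $Z$ is the graph of a map $\omega:\Omega\to W$ over a closed set $\Omega\subset T$. It satisfies $\omega(0)=0$ and has Lipschitz constant $O(\rho)$ on the ball of radius $\rho$.

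*Step 2: the domain.* If $\mathcal I_+=\mathcal I$, Lemma 5 at $y=0$ shows that $\Omega$ is a neighborhood of $0$ in $T$. In this case, omit $s$, $q$ and $\zeta$ in Step 3.

Otherwise, write the points of $T$ as $u+sq$ with $u\perp q$. By Lemma 5, $\Omega$ is stable under adding small vectors of $K_{\mathcal I}$, a cone with $-q$ in its interior. For $v\in\Omega$ and $j\notin\mathcal I_+$ we have $a_j\cdot v\le C|v|^2$, so $sq\notin\Omega$ for small $s>0$. Hence, near the origin,

$$\Omega=\{u+sq:s\le\zeta(u)\}$$

with $\zeta$ Lipschitz and $\zeta(0)=0$. For $s\le0$, let $P(u,s)$ be the point of $Z$ over $u+(\zeta(u)+s)q$.

Some index $j\notin\mathcal I_+$ is active at $P(u,0)$. Otherwise Lemma 5 with $A=\mathcal I_+$ would make $u+\zeta(u)q$ an interior point of $\Omega$. For this $j$, the function $u'\mapsto(f_j-L)(P(u',0))$ is nonpositive and vanishes at $u$. It has the form

$$a_j\cdot(u'+\zeta(u')q)+e(u'),$$

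where $e(0)=0$ and $e$ has Lipschitz constant $O(|u|)$ on $|u'|\le2|u|$. Wherever $\zeta$ is differentiable, its value and its maximality at $u$ give

$$a_j\cdot(u+\zeta(u)q)=O(|u|^2),\qquad a_j\cdot\big(u+(u\cdot\nabla\zeta(u))q\big)=O(|u|^2).$$

Subtracting and using $a_j\cdot q\ge1$, we obtain

$$u\cdot\nabla\zeta=\zeta+O(|u|^2). \tag{13}$$

*Step 3: straightening.* Use coordinates $\xi=(u,s,w)$ with $w\in W$. Let $\mathcal H=\{s\le0,\ w=0\}$, let $\pi$ be the projection onto $\mathcal H$, and put

$$N=\operatorname{dist}(\cdot,\mathcal H),\qquad X_0(\xi)=\xi-\pi\xi,\qquad\Psi(\xi)=P(\pi\xi)+s^+q+w.$$

The map $\Psi$ is a composition of Lipschitz shears and a linear isomorphism, so it is a change of variables. With $y=\Psi(\xi)$ and $y_0=P(\pi\xi)$, we have

$$D\Psi\,X_0=y-y_0=s^+q+w.$$

The maximum of $a_i\cdot(y-y_0)$ over $i\in A(y_0)$ is at least $c|w|$, by the hypothesis of the lemma. If $s>0$, it is also at least $s-C|w|$, because an index outside $\mathcal I_+$ is then active at $y_0$. Therefore $F(y)-F(y_0)\ge cN$. For $i\in A(y)$ this gives

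$$\nabla f_i(y)\cdot(y-y_0)\ge F(y)-F(y_0)-CN^2\ge\tfrac c2N.$$

In other words, $\nabla(F\circ\Psi)\cdot X_0\ge\frac c2N$.

Put $V(\xi)=\max\{L(P(\pi\xi)),\sigma'|\xi|^2\}$, with $\sigma'>0$ so small that $V=F\circ\Psi$ on $\mathcal H$. By Step 1 and (13),

$$D(P\circ\pi)(\xi)\,\xi=P(\pi\xi)+O(|\xi|^2).$$

The chain rule, applied to each $L_k$, now shows that $V$ is nearly quadratic.

The Lipschitz functions $F\circ\Psi$ and $V+N$ agree on $\mathcal H$, so they differ by at most $CN$. Since $\nabla N\cdot X_0=N$, we also have $\nabla(V+N)\cdot X_0\ge N/2$. Lemma 1 gives $F\circ\Psi\cong V+N$.

Finally, $\xi\cdot\nabla N=N$, so Lemma 2 applies to $V$ and $N$ with $\gamma=\frac12$ and $\varepsilon=1$. It yields

$$V+N\cong V+\beta N=(|\cdot|^2+N)\circ R.$$ ∎

### 4.2. The Normal Form Theorem

**Theorem 3.** *Let (1) have $C^2$ data and satisfy MFCQ and QG at $0$. The following are equivalent.*

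*(a) The program (1) is equivalent to the QP (3).*

*(b) For some neighborhood $U$ of $0$, the set $\mathcal Z\cap U$ has Hausdorff dimension $\dim\mathcal C$.*

*(c) For every $x\in\mathcal Z$ near $0$,*

$$\operatorname{span}\{\nabla g_i(0):\ \lambda_i>0\text{ for some }\lambda\in\mathcal M\text{ with }\lambda^Tg(x)=0\}=\mathcal C^\perp.$$

*If these conditions hold and $\nabla f(0)\ne0$, then (1) is also equivalent to*

$$\min z\quad\text{subject to}\quad z\ge|\xi|^2+\operatorname{dist}(\xi,\mathcal H),\qquad\xi\in\mathbb R^{n-1}. \tag{14}$$

*Here $\mathcal H$ is a subspace of dimension $\dim\mathcal C$ if $\mathcal C$ is a subspace, and a closed half of such a subspace otherwise.*

*Proof.* If $\nabla f(0)=0$, then MFCQ gives $\mathcal M=\{0\}$, $\mathcal Z=S$ and $\dim\mathcal C=n$. So (b) and (c) hold, and (a) holds by Theorem 2.

Assume that $\nabla f(0)\ne0$. In the coordinates (11), the constraint gradients are positive multiples of $(a_i,-1)$. Condition (c) then says that $W_{A(y)}=W$ for $y\in Z$ near $0$.

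By Lemma 4, (a) implies (b), since changes of variables preserve Hausdorff dimension.

If (c) fails, there are points $y\in Z$ arbitrarily near $0$ with $\dim T_{A(y)}>\dim T$. By Lemma 5, the part of $Z$ near such a point projects onto a subset of $T_{A(y)}$ with nonempty interior. Hence (b) fails.

If (c) holds, Lemma 6 shows that (1) is equivalent to (14). The QP (3) satisfies (b), and hence (c), with the same critical cone. It is therefore equivalent to the same program (14), which proves (a). ∎

**Corollary 3.** *Under assumptions 1–3, the program (1) is equivalent to (3) if $\operatorname{span}\{\nabla g_i(0):\lambda_i>0\}$ is the same for all $\lambda\in\mathcal M$. In particular, this holds if the multiplier is unique. The two programs are also equivalent if the constraints are affine.*

*Proof.* For a multiplier of maximal support the span is $\mathcal C^\perp$, so the first hypothesis implies (c). For affine constraints, $\mathcal Z=\mathcal C$. ∎

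Strict complementarity is not needed here. The corollary also covers the example of Section 3, in which all the constraint gradients coincide.

## 5. Further Degenerate Examples

**The convex model is not determined by derivatives.** For a smooth function $s\ge0$ with $s(0)=0$, consider

$$\min z\quad\text{subject to}\quad z\ge u^2+w,\quad z\ge u^2-w,\quad z\ge u^2+s(u).$$

MFCQ and QG hold. The multipliers are $(t,t,1-2t)$ for $0\le t\le\frac12$, the critical cone is the $u$ axis, and

$$\mathcal Z=\{(u,w,z):|w|\le s(u),\ z=u^2+s(u)\}.$$

For $s=u^{2k}$, the area of $\mathcal Z\cap\{z\le t\}$ is of order $t^{k+1/2}$. By Lemma 4 this order is invariant under equivalence. So the programs with $k=1,2,\dots$ are pairwise inequivalent, although they share the same QP (3).

For $s=0$ the program is equivalent to its QP. For $s=e^{-1/u^2}$ it is not, although the two sets of data have the same Taylor series. Thus comparable growth does not imply equivalence. For analytic functions, the rigidity of bi-Lipschitz equivalence is known from the moduli of Henry and Parusiński [10].

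**The data must be smoother than $C^{1,1}$.** The function $x^2(2+\sin(10\log|x|))$ is $C^{1,1}$ and grows quadratically. It is not monotone on any interval $(0,\rho)$, so no local homeomorphism makes it convex.

**MFCQ cannot be replaced by an error bound.** Minimize $u^2+w^2$ subject to $\pm w\le u^2$. QG holds, and the distance to the feasible set is at most the constraint violation. The feasible set has interior points and is locally disconnected by removing the origin. No local homeomorphism of the plane maps it onto a convex set.

## 6. Conclusions

For $C^2$ programs satisfying MFCQ at a local minimum, quadratic growth is the same as strong convexity up to a bi-Lipschitz change of variables. The nonconvexity exhibited in [2] can therefore be removed, although in general not differentiably. The dimension of the valley decides whether the first-order QP is a model of the problem.

These results are local and structural. The change of variables is built from the solution, and we do not claim that its Lipschitz constants or its domain are uniform over classes of problems. We leave open whether the convex constraints in Theorem 2 can always be chosen of class $C^2$. We also leave open the case of semidefinite constraints, since Lemma 3 uses the finiteness of the index set.
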